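# Sparsifying Transformed Matrices in One Pass: The Space as a Function of the Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric $n\times n$ matrix $A$ of counts is built by a stream of increments and decrements, and a function $f$ is then applied to each entry. How much memory does one pass need in order to approximate the graph with weights $f(A)$ to relative error, in the cut sense or in the spectral sense?

For each of the two problems we give an explicit formula in $f$. An algorithm attains it, up to polylogarithmic factors, for every $f\ge0$ with $f(0)=0$ whose nonzero values are polynomially bounded above and below. We prove a matching lower bound against all one-pass algorithms for every nondecreasing $f$, and for many other $f$. The lower bound assumes that nonzero entries are polynomially larger than one update, and it loses constant factors in the accuracy and in the range of the entries.

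For logarithms and powers, the results need no assumption on the entries beyond a polynomial stream length. At constant accuracy, a spectral sparsifier takes $\tilde\Theta(n^{4/3})$ bits for $f(x)=\log(1+x)$. For $f(x)=x^\alpha$ it takes $\tilde\Theta(n^{1+(2-\alpha)/(6-\alpha)})$ bits when $0<\alpha\le2$, and $\tilde\Theta(n^{2-2/\alpha})$ bits when $\alpha\ge2$.

## 1 Introduction

Large count matrices are seldom used as they are collected. Word co-occurrence counts are passed through a logarithm, interaction counts in a network are damped by a power, and repeated edges are collapsed into one. The counts accumulate in a stream, and the transformation is meaningful only once the stream has ended. A linear sketch of $A$ is easy to maintain, but it is not a sketch of $f(A)$.

Liang, Song, Wang, Yang and Yang [LSWYY20] asked which computations on $f(A)$ can still be done in small space. Their guarantees for matrix products and low-rank approximation have additive error, as do the later ones of [JLSWW21]. Additive error can erase the small cuts and small Laplacian eigenvalues on which clustering and spectral embedding depend. The standard summaries that preserve these to relative error are cut sparsifiers and spectral sparsifiers.

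This paper determines how the cost of these summaries depends on $f$. Its contributions are the following.

- **An algorithm for general $f$.** We define two quantities $s_{\rm cut}$ and $s_{\rm spec}$, each a maximum of elementary expressions in three values of the argument of $f$. One pass with $\tilde O(ns_{\rm cut})$ or $\tilde O(ns_{\rm spec})$ bits gives the corresponding sparsifier (Theorem 4.4). The function must be polynomially bounded, but need not be smooth or monotone.

- **A matching lower bound.** Suppose that $f$ never falls by more than a constant factor while its argument doubles, and that nonzero entries have order at least $n^{11}$. Then both bounds are optimal among all one-pass algorithms, up to polylogarithmic factors in space and constant factors in accuracy and range (Theorem 5.2). The condition on entries describes real data recorded with $11\log_2 n$ fractional bits.

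- **Consequences.** Under the same assumptions, near-linear space for spectral sparsification forces $f(x)$ to be proportional to $x^2$ up to polylogarithmic factors (Corollary 6.2). For streams of polynomial length, with no lower limit on nonzero entries, we obtain the following bounds up to polylogarithmic factors (Corollary 6.1).

| $f(x)$ for $x>0$ | cut | spectral |
|---|---|---|
| $\log(1+x)$, or the constant $1$ | $n$ | $n^{4/3}$ |
| $x^\alpha$, $0<\alpha\le 2$ | $n$ | $n^{1+(2-\alpha)/(6-\alpha)}$ |
| $x^\alpha$, $\alpha\ge2$ | $n^{2-2/\alpha}$ | $n^{2-2/\alpha}$ |
| $1/x$, or $\max\{0,\log(x/n^{11})\}$ | $n^2$ | $n^2$ |

**Road Map.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the sketch and Section 5 the lower bound. Section 6 evaluates the formula on concrete functions. The appendices contain the remaining proofs.

## 2 Related Work

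**Transformed matrices.** Woodruff and Zhong [WZ16] studied low-rank approximation of $f(A)$ in a distributed model. The streaming version is due to [LSWYY20], and Jiang et al. [JLSWW21] solved it in one pass with additive error. For scalar statistics there are characterizations that cover whole classes of functions, such as sums $\sum_i f(x_i)$ [BO10, BCWY16] and symmetric norms [BBCKY17]. Ours is a characterization of this kind for a matrix approximation problem.

**Graph sketches.** Unweighted graphs have near-linear sketches for cut sparsifiers [AGM12] and spectral sparsifiers [KLMMS17]. The method of [KLMMS17] also handles $f(x)=x^2$.

For $f(x)=x$, Chen, Khanna and Li [CKL22] gave a near-linear cut sketch, since improved in [LMW26], and a spectral sketch of size $\tilde O(n^{6/5})$. They proved an $n^{21/20-o(1)}$ lower bound for a restricted class of linear sketches. Chen, Chen and Yang [CCY26] recently proved a tight superlinear lower bound on the sketching dimension for this case. We claim no novelty for the exponents at $\alpha=1$ and $\alpha=2$.

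**Borrowed ideas.** Our algorithm follows the plan of [CKL22]: sample vertices, as in [FKN21], and then work with the squared weights. Lemma 4.3 adapts the refinement scheme of [KLMMS17]. The new ingredients are certified intervals for the entries and a vertex sampling lemma for arbitrary $f$.

Random chains of dense blocks appear as hard instances in [FKN21, CKL22, AKY22]. Forcing a streaming algorithm to act like a linear sketch goes back to [LNW14]. We use the Fourier approach with many independent blocks from [HLY19]; see [JLY26] for a reduction on integer streams of polynomial length. Removing coordinates of high leverage is in the spirit of [CLMMPS15]. Our proof uses none of these reductions as a black box. It treats real and modular measurements together and leaves absent edges exactly zero, which matters for the logarithm.

## 3 Preliminaries

**Notation.** The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. "With high probability" means probability $1-n^{-C}$ for a constant $C$ as large as needed. For a pair $e=uv$ and $\phi\in\mathbb R^n$, write $\phi(e)=\phi_u-\phi_v$. For edge weights $w\ge0$, put
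$$\mathcal E_w(\phi)=\sum_e w_e\,\phi(e)^2 .$$
Let $\mathcal X=\{0,1\}^n$ in the cut case and $\mathcal X=\mathbb R^n$ in the spectral case. A *$\delta$-sparsifier* of $w$ is a weight vector $\tilde w$ with $\tilde O(n)$ nonzero entries such that $\mathcal E_{\tilde w}(\phi)\in(1\pm\delta)\mathcal E_w(\phi)$ for all $\phi\in\mathcal X$.

**Problem Definition.** The matrix $A$ starts at zero and receives $\mathrm{poly}(n)$ updates $A_e\leftarrow A_e\pm1$. Let $1\le q\le m\le\mathrm{poly}(n)$. A value is *admissible for the range $(q,m)$* if it is $0$ or an integer in $[q,m]$. The function $f:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ may depend on $n$. We assume that $f(0)=0$ and that $f$ is positive at some admissible value.

**Problem 3.1** (sparsifying a transformed matrix). The final entries of $A$ are promised to be admissible. Read the stream once and output, with probability at least $2/3$, a $\delta$-sparsifier of $f(A)$.

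Fix a constant $\epsilon\in(0,1/20]$.

**Definition 3.2** (cost of a transformation). Admissible values $(x,x')$ are *separated* if $f(x')<(1-\epsilon)f(x)$. For a separated pair and an admissible $y>0$, put
$$t=\frac{y}{|x-x'|},\qquad g=\frac{f(y)}{f(x)} .$$
With the convention $1/0=\infty$, define
$$s_1=\min\{1,t^2\}\min\{n,1/g\},\qquad s_2=\min\{1,t\}\min\{n,1/\sqrt g\},$$
$$s_3=\min\{t/\sqrt g,\ (n/g)^{1/3},\ n\}\ \text{ if } t\ge1,\qquad s_3=0\ \text{ if } t<1 .$$
Maximizing over all such $x,x',y$, set
$$s_{\rm cut}=\max\{1,s_1,s_2\},\qquad s_{\rm spec}=\max\{1,s_1,s_2,s_3\}.$$

To read the definition, imagine deciding whether one entry is $x$ or $x'$ when other entries have size $y$. Then $t$ measures those other entries before the transformation, and $g$ measures them after it. They can be arranged in a star ($s_1$), across one dense cut ($s_2$), or along a chain of dense blocks ($s_3$). Our algorithm shows that no other arrangement is harder.

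## 4 Sketch for Transformed Graphs

We first build a primitive that locates single entries of $A$. We then apply it to random induced subgraphs, and finally assemble a sparsifier. Proofs are in Appendix B.

### 4.1 Sketch for Single Entries

For an edge set $F$ and $e\in F$, let
$$C_e(F)=\min\Big\{\sum_{k\in F\setminus e}A_k^2\phi(k)^2:\ \phi\in\mathbb R^n,\ \phi(e)=1\Big\}.$$

**Lemma 4.1** (interval sketch). *Let $F$ be a fixed set of pairs within a vertex set $U$. With high probability, a linear sketch of $\tilde O(|U|)$ bits returns, for every $e\in F$, an interval that contains $A_e$ and has length at most $\frac12\sqrt{C_e(F)}$.*

### 4.2 Finding Dominant Edges

Call $e\in F$ *dominant in $F$* for weights $w$ if $w_e>0$ and some witness $\phi\in\mathcal X$ satisfies $\phi(e)=1$ and $\sum_{k\in F\setminus e}w_k\phi(k)^2\le w_e$.

Let $w=f(A)$. When $w_e>0$, let $h_e$ be the least value of $|x-x'|$ over separated pairs with $f(x)\ge w_e$. One such pair is $(A_e,0)$. Let $s$ denote $s_{\rm cut}$ or $s_{\rm spec}$, according to $\mathcal X$.

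**Lemma 4.2** (vertex sampling). *Suppose $s<n$ and $e=uv$ is dominant in $F$ for $f(A)$. Let $U$ contain $u$, $v$, and every other vertex independently with probability $p=1/(400s)$. With probability at least $1/2$, the induced edge set satisfies $C_e(F[U])\le h_e^2$.*

This gives the following data structure.

> **Algorithm 1.** DOMINANT$(F)$
>
> *Initialize.* Draw $O(p^{-2}\log n)$ vertex sets $U$, each at rate $p$.
>
> *Update.* Maintain an interval sketch for each $F[U]$.
>
> *Query.* Report $e$ if one of its intervals contains no separated pair and the maximum of $f$ over the admissible values in that interval is positive. Use this maximum as the estimate of $w_e$.

### 4.3 From Dominant Edges to Sparsifiers

**Lemma 4.3** (refinement). *Let $\delta\le1/10$ be a constant, and let the nonzero weights $w_e$ lie between $n^{-O(1)}$ and $n^{O(1)}$. There is a procedure with $O(\log n)$ rounds of the following form.*

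*Each round has $\tilde O(1)$ random edge sets $F$, drawn independently of $w$, and computes vectors $\phi_e\in\mathcal X$ from the results of earlier rounds. For each $F$ it receives a list of edges with $(1\pm\delta)$-estimates of their weights. The list must contain every $e$ that is dominant in $F$ with witness $\phi_e$.*

*With high probability, the procedure outputs a $4\delta$-sparsifier of $w$, with $\tilde O(1)$ edges per vertex on average.*

Combining the three lemmas gives the upper bound.

**Theorem 4.4** (sparsifying a transformed matrix). *Suppose the nonzero values of $f$ on admissible inputs lie between $n^{-O(1)}$ and $n^{O(1)}$. For every range $(q,m)$, one pass computes an $8\epsilon$-cut sparsifier of $f(A)$ in $\tilde O(ns_{\rm cut})$ bits, and an $8\epsilon$-spectral sparsifier in $\tilde O(ns_{\rm spec})$ bits, with high probability.*

## 5 A Matching Lower Bound

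One family of instances accounts for all three terms. Assume that $n$ is even, discarding a vertex if necessary. Split the vertices into halves $P,P'$ and let $E=P\times P'$. Give each vertex an independent uniform *layer* in $\{0,\dots,L-1\}$, and put $d=n/L$.

Let $\ell<L$ be zero or a power of two that is at least $2$. Choose $e=(u,v)\in E$ uniformly among the pairs with $u$ in layer $0$ and $v$ in layer $\ell$. Define two edge sets:

- $G_0$ consists of the pairs of $E\setminus e$ that lie within a layer.
- $G_1$ consists of the pairs of $E$ that join consecutive layers among $0,\dots,\ell$.

Let $G=G_0\cup G_1$. Assign scale $y_k=z$ to $k\in G_0$ and scale $y_k=y$ to $k\in G_1$. The matrix $A(x)$ has entry $x$ at $e$, entries
$$A_k=\lfloor 3y_k/4\rfloor+Z_k+Z'_k\qquad(k\in G),$$
and zeros elsewhere. All $Z_k,Z_k'$ are independent, with law $\mathrm{Bin}(2M_k,\frac12)-M_k$, where $M_k=\lceil (y_k/\log n)^2\rceil$.

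**Proposition 5.1** (hidden entry). *Suppose $d\ge\log^2n$, $\ n^{11}\le y\le z\le m$, and $n^{-2}\le\eta\le\log^{-9}n$. Let integers $x,x'\in[0,m]$ satisfy*
$$|x-x'|\Big(\frac{\sqrt\eta}{z}+\frac{\eta\sqrt\ell}{y}\Big)\le\log^{-3}n. \tag{1}$$
*There are random streams of polynomial length, ending in $A(x)$ and $A(x')$ respectively, with the following property. For every one-pass algorithm with $1\le S\le\eta nd/\log^3n$ bits, the two joint laws of the layers, the edge $e$ and the output are at total variation distance $o(1)$.*

The proof is in Appendix C, and we outline it here. After a long random prefix, the algorithm can detect only linear forms modulo $1$ from a certain set. An entropy argument removes a few edges so that, for these forms, each remaining coordinate is controlled by the others. The small forms then lie close to a real subspace. On that subspace, the norms of the blocks between random layers obey a triangle inequality with loss $1+O(1/\log n)$. Repeated doubling bounds the coefficient at $e$ by the coefficients on $G$, so the noise on $G$ can absorb a change at $e$.

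We say that $f$ satisfies **condition (D)** if, for some constant $K$,
$$f(y')\le Kf(y)\quad\text{whenever } y/2\le y'\le y .$$
Every nondecreasing function satisfies (D) with $K=1$.

**Theorem 5.2** (lower bound). *Suppose $f$ satisfies (D) and $q\ge n^{11}$. Let $s_{\rm cut},s_{\rm spec}$ refer to the range $(q,m)$. On streams of a sufficiently large polynomial length, every algorithm for Problem 3.1 with accuracy $\epsilon/4$ and range $(q/2,m)$ uses $\tilde\Omega(ns_{\rm cut})$ bits in the cut case and $\tilde\Omega(ns_{\rm spec})$ bits in the spectral case.*

## 6 Application to Concrete Transformations

**Corollary 6.1.** *For every sufficiently small constant accuracy, the table in Section 1 gives the one-pass space complexity, up to polylogarithmic factors, for nonnegative matrices given by streams of a sufficiently large polynomial length.*

*Proof.* Apply Theorem 4.4 with $q=1$, or store $A$ for the last row of the table. Apply Theorem 5.2 with $q=n^{11}$ and $m=n^{12}$.

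For the logarithm and the constant function, $g=\Omega(1/\log n)$ always. Thus $s_1,s_2=\tilde O(1)$ and $s_3=\tilde O(n^{1/3})$. The choice $(x,x',y)=(q,0,m)$ gives $s_3=\Omega(n^{1/3})$.

For $f(x)=x^\alpha$, separated pairs have $|x-x'|=\Theta(x)$, so $g=\Theta(t^\alpha)$. If $\alpha\le2$, then $s_1,s_2=O(1)$. The expression $\min\{t^{1-\alpha/2},(n/t^\alpha)^{1/3}\}$ is largest at $t=n^{2/(6-\alpha)}$, where it equals $n^{(2-\alpha)/(6-\alpha)}$. If $\alpha\ge2$, then $s_3=O(1)$ and $s_1,s_2=O(n^{1-2/\alpha})$, and $s_1$ attains this order at $t=n^{-1/\alpha}$.

For $1/x$, the choice $(q,0,m)$ gives $s_1=n$. For the truncated logarithm, $(2q,0,q)$ gives $s_1=n/4$. ∎

**Corollary 6.2** (near-linear space forces a square). *Under the assumptions of Theorem 5.2, suppose its spectral problem can be solved in $\tilde O(n)$ bits. Then $f(x)/x^2$ varies by at most a polylogarithmic factor on $[q,m]$.*

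*Conversely, suppose that $f(x)/x^2$ varies by at most such a factor, that $f$ is bounded as in Theorem 4.4, and that separated pairs satisfy $|x-x'|=\tilde\Omega(x)$. Then $\tilde O(n)$ bits suffice for accuracy $8\epsilon$ and range $(q,m)$.*

*Proof.* By Theorem 5.2, $s=s_{\rm spec}$ is polylogarithmic. Take $f(x)>0$, $x'=0$, and $t=y/x\in[n^{-1/4},n^{1/4}]$.

If $t\le1$, then $\min\{nt^2,t^2/g\}\le s$ gives $g\ge t^2/s$. If $t\ge1$ and $g<t^2$, then $(n/g)^{1/3}>s$, so $s_3\le s$ gives $g\ge t^2/s^2$. In all cases $f(y)/y^2\ge s^{-2}f(x)/x^2$. Any two values in $[q,m]$ are connected by $O(1)$ such steps.

For the converse, the assumptions give $t^2/g=\tilde O(1)$, while $s_1\le t^2/g$ and $s_2,s_3\le t/\sqrt g$. ∎

## 7 Conclusions

Under the stated assumptions, three configurations determine the one-pass cost of sparsifying $f(A)$. The chain is an obstacle only for spectral approximation. It makes a slowly growing transformation such as the logarithm polynomially more expensive than the identity.

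We have not optimized the dependence on $\epsilon$. We also do not prove that the formula is tight when its maximum occurs only at small values of $y$, for example when all entries are at most $n^{0.1}$. Theorem 4.4 still applies there, but our lower bound needs finer noise than such entries allow.

## Appendix A. Tools

**Fact A.1** (matrix Bernstein [Tro12]). Let $X_i$ be independent symmetric matrices of dimension at most $n^2$ with mean zero, $\|X_i\|\le b$ and $\|\sum\mathbb EX_i^2\|\le a$. With high probability, $\|\sum X_i\|=O(\sqrt{a\log n}+b\log n)$.

**Fact A.2** (edge sampling [SS11, FHHP19]). Let $w$ be a multigraph with weights between $n^{-O(1)}$ and $n^{O(1)}$. Let $\kappa_e=\min\{\mathcal E_w(\phi):\phi\in\mathcal X,\ \phi(e)=1\}$. Then $\sum_e w_e/\kappa_e$ is at most the number of vertices.

There is $\Lambda_0=O(\delta^{-2}\log^3n)$ with the following property. Keep edges independently with probabilities $p_e\ge\min\{1,\Lambda_0w_e/\kappa_e\}$ and give them weights $w_e/p_e$. With high probability this preserves $\mathcal E_w$ on $\mathcal X$ within $1\pm\delta$.

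For cuts, this form follows from Bernstein's inequality on each of the $O(\log n)$ connectivity classes. The union bound uses the theorem of [FHHP19] that cuts of weight at most $\beta k$ have $n^{O(\beta)}$ distinct intersections with the edges of connectivity at least $k$.

**Fact A.3** (CountSketch [CCF02, AMS99]). For a fixed vector $a$ of polynomial dimension, $O(B\log n)$ random linear measurements suffice, with high probability, to estimate $\|a\|$ within a factor $2$ and every $a_e$ within $(\sum_{k\ne e}a_k^2/B)^{1/2}$.

**Fact A.4** (negative association [DR98]). Throw balls independently into bins. Consider events that are decreasing functions of disjoint sets of ball-in-bin indicators. The probability that all of them occur is at most the product of their probabilities.

**Fact A.5** (shifting binomials). Let $Z_k\sim\mathrm{Bin}(2M_k,\frac12)$ be independent and let $c$ be an integer vector. Then $d_{\rm TV}(Z,Z+c)\le(\sum_kc_k^2/M_k)^{1/2}$.

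*Proof.* For one binomial law $(p_j)$,
$$\sum_j(\sqrt{p_j}-\sqrt{p_{j-1}})^2\le\sum_j\frac{(p_j-p_{j-1})^2}{p_j+p_{j-1}}=\frac2{2M+1}.$$
The distance $\|\sqrt p-\sqrt{p'}\|_2$ obeys the triangle inequality and dominates total variation. Its square is subadditive over product measures. ∎

## Appendix B. Proofs for the Sketch

### B.1 Proof of Lemma 4.3

Let the nonzero weights lie in $[n^{-c},n^c]$. Let $w^{(j)}$ be $w$ plus a complete graph of edge weight $\gamma_j=n^c2^{-j}$. At the start of round $j$ we hold a graph $H$ with
$$\tfrac18\mathcal E_{w^{(j)}}\le\mathcal E_H\le\mathcal E_{w^{(j)}}\quad\text{on }\mathcal X .$$
For $j=0$, the added complete graph serves as $H$.

For each pair $e$, let $\phi_e\in\mathcal X$ minimize $\mathcal E_H$ subject to $\phi_e(e)=1$, and call the minimum $\lambda_e$. Then $\mathcal E_w(\phi_e)\le8\lambda_e$.

Put $\Lambda=2\Lambda_0$ and draw fresh independent uniform numbers $r_e\in(0,1]$. For each $0\le i\le O(\log n)$, take $O(\Lambda\log n)$ independent subsamples of $\{k:r_k\le2^{-i}\}$ at rate $1/(256\Lambda)$. These are the sets $F$ of this round.

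*Every edge with $r_e\le2\Lambda w_e/\lambda_e$ is listed.* Choose $i$ with
$$\min\{1,2\Lambda w_e/\lambda_e\}\le2^{-i}\le4\Lambda w_e/\lambda_e .$$
The numbers $b_k=\min\{1,w_k\phi_e(k)^2/w_e\}$, for $k\ne e$, sum to at most $8\lambda_e/w_e$. By a Chernoff bound, those with $r_k\le2^{-i}$ sum to at most $64\Lambda$ with high probability. In each subsample, with probability $\Omega(1/\Lambda)$, the edge $e$ survives and the surviving $b_k$ sum to less than $1$. In that case $e$ is dominant with witness $\phi_e$. With high probability this happens in some subsample.

*The new graph.* Given the estimates $\hat w_e$, keep each listed edge with $r_e\le\Lambda\hat w_e/\lambda_e$, and give it weight $\max\{\hat w_e,\lambda_e/\Lambda\}$. This rule is monotone in $\hat w_e$. Its result $\tilde w$ therefore lies entrywise between its results for the fixed weights $(1-\delta)w$ and $(1+\delta)w$.

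Apply Fact A.2 to these two weight vectors, keeping the added complete graph with probability one. It follows that $\tilde w$ plus that complete graph approximates $w^{(j)}$ within $1\pm3\delta$, and that $\tilde w$ has the claimed size. Dividing this approximation by $3$ gives the next $H$.

Stop when $\gamma_j\le\delta n^{-c-5}$. Since $\tilde w$ is supported on the support of $w$, both energies are unchanged when $\phi$ is shifted by a constant on a component of $w$. In the spectral case, shift $\phi$ to vanish at one vertex of each component. The complete graph then contributes at most $\delta\mathcal E_w(\phi)$. In the cut case, either both energies vanish, or $\mathcal E_w(\phi)\ge n^{-c}$ and the same bound holds. So $\tilde w$ is a $4\delta$-sparsifier. ∎

### B.2 Proof of Lemma 4.1

Apply a CountSketch to each column of the incidence matrix whose rows are $A_k(\mathbf 1_a-\mathbf 1_b)$, for $k=ab\in F$. This is linear in $A$ and takes $\tilde O(|U|)$ bits. Multiplying by any $\phi$ that is independent of the sketch gives a CountSketch of $(A_k\phi(k))_{k\in F}$.

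This supplies the lists that Lemma 4.3 needs for the weights $A_k^2$. Use $\phi=\phi_e$ and a large constant $B$. List $e$ when the absolute value of its estimate is at least a quarter of the estimated norm. Dominant edges are listed, and listed edges have small relative error. We can thus compute a $0.4$-spectral sparsifier of the squared weights on any fixed subset of $F$.

Index the edges by $O(\log n)$ bits. Compute such a sparsifier for each subset obtained by fixing one bit. Given $e$, add the sparsifiers of the subsets that omit $e$. Every edge of $F\setminus e$ lies in at least one and at most $O(\log n)$ of these subsets. Minimizing the resulting energy subject to $\phi(e)=1$ gives $\phi$ and a number $\hat C$ with
$$\sum_{k\in F\setminus e}A_k^2\phi(k)^2\le\hat C\le O(\log n)\,C_e(F).$$
A fresh CountSketch estimates $A_e$ within $\sqrt{\hat C/B}$. Take $B$ to be a large multiple of $\log n$. ∎

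### B.3 Proof of Lemma 4.2

Let $(x,x')$ attain $h_e$. For $k\in F\setminus e$ with $A_k>0$, put $t_k=A_k/h_e$ and $g_k=f(A_k)/f(x)$. Each $(t_k,g_k)$ occurs in Definition 3.2. Translate and clip the witness so that $\phi\in[0,1]^n$, $\phi_u=1$ and $\phi_v=0$. Since $f(x)\ge w_e$,
$$\sum_kg_k\phi(k)^2\le1 .$$
Let $\psi$ be $2\phi-\frac12$ clipped to $[0,1]$. We apply Markov's inequality at most four times below, each time with failure probability at most $1/10$.

*Edges at $u$ or $v$.* Such an edge with $\psi(k)\neq0$ has $|\phi(k)|\ge1/4$. The inequality $s_1\le s$ gives $\min\{1,t_k^2\}\le s(g_k+1/n)$. Summed over these edges, this is at most $18s$. After sampling, the sum is at most $180ps<1/2$. Hence the survivors satisfy $\sum t_k^2<1/2$.

*Light edges.* Call any other edge light if $t_k^2\le s^2(g_k+n^{-2})$, and heavy otherwise. The light edges have $\sum t_k^2\phi(k)^2\le2s^2$. After sampling, this sum is at most $20p^2s^2$.

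*Heavy edges.* Since $s_2\le s$, every edge with $t_k\le1$ is light. So heavy edges have $t_k>1$ and $t_k/\sqrt{g_k}>s$. Let $I\subseteq[0,1]$ be the union of the intervals between $\psi_a$ and $\psi_b$, over the surviving heavy edges $ab$.

In the cut case, $s_2\le s<n$ gives $g_k\ge s^{-2}$. At most $s^2$ heavy edges cross the cut, and with probability at least $9/10$ none survives. Then $I$ has length zero.

In the spectral case, $s_3\le s<n$ gives $g_k\ge n/s^3$. The surviving heavy edges therefore have $\sum\phi(k)^2\le10p^2s^3/n$. They lie on at most $10pn$ vertices. The intervals of a spanning forest of these edges cover $I$, so Cauchy–Schwarz gives
$$|I|\le2\sqrt{10pn\cdot10p^2s^3/n}=20(ps)^{3/2}\le\tfrac12 .$$

Define $\chi_a=|[0,\psi_a]\setminus I|\,/\,(1-|I|)$. Then $\chi\in[0,1]^U$, $\chi(e)=1$ and $|\chi(k)|\le2|\psi(k)|\le4|\phi(k)|$. Also $\chi(k)=0$ on surviving heavy edges. Therefore
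$$C_e(F[U])/h_e^2\le\sum_k t_k^2\chi(k)^2\le\tfrac12+320p^2s^2\le1.\qquad∎$$

### B.4 Proof of Theorem 4.4

If $s\ge n$, store $A$. Otherwise run Algorithm 1 on each set $F$ of Lemma 4.3.

A reported estimate $\hat w_e$ satisfies $(1-\epsilon)\hat w_e\le w_e\le\hat w_e$. Suppose $e$ is dominant. By Lemmas 4.1 and 4.2, with high probability it receives an interval of length at most $h_e/2$. If this interval contained a separated pair, the maximizer and minimizer of $f$ among its admissible values would also be separated. The maximum is at least $w_e$, so this would contradict the definition of $h_e$. Thus $e$ is reported, and Lemma 4.3 applies with $\delta=2\epsilon$.

The vertex samples have total size $\tilde O(n/p)=\tilde O(ns)$, and there are $\tilde O(s^2)$ of them. Arithmetic with $O(\log n)$ bits suffices: since $h_e\ge1$, lengthening every interval by $1/4$ is harmless.

The random bits attached to edges come from Nisan's generator [Nis92], as in [KLMMS17]. By linearity, the sketch may be computed from the stream sorted by edge. Sketching and decoding then read these bits in $\tilde O(1)$ scans in a fixed order, using $\tilde O(ns)$ space. Fixing the memory states between scans gives a read-once computation with $\tilde O(ns)$ space. Taking the generator's error small enough to sum over these states requires a seed of $\tilde O(ns)$ bits. ∎

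## Appendix C. Proofs for the Lower Bound

Sections C.1–C.6 prove Proposition 5.1. Put
$$N=|E|,\qquad\tau=1/(mn^{10}),\qquad R=\lceil n^3/\tau^2\rceil .$$
We represent $\theta\in(\mathbb R/\mathbb Z)^E$ by coordinates in $(-\frac12,\frac12]$, and write $\|\theta_H\|$ for the Euclidean norm on $H\subseteq E$. The distance from a real number $a$ to the nearest integer is $|a|_{\mathbb T}$. The Fourier transform of a law $\mu$ is $\hat\mu(\theta)=\mathbb E_{X\sim\mu}\,e^{2\pi i\theta\cdot X}$.

### C.1 The Stream and Its Entropy

The stream first inserts independent uniform vectors $X_1,\dots,X_R\in\{0,\dots,N-1\}^E$. Its last block adds $A-Y$, where $Y=\sum_iX_i$. The length is polynomial.

Fix the algorithm's coins, and condition on its memory states after the first $R$ blocks. The $X_i$ remain independent; call their conditional laws $\mu_i$. The output is now a function of $A-Y$. With $X_i'$ an independent copy of $X_i$, define
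$$\|\theta\|_*^2=\frac1R\sum_i\mathbb E\,|\theta\cdot(X_i-X_i')|_{\mathbb T}^2 .$$
The function $\|\cdot\|_*$ is symmetric and subadditive. Since $8|a|_{\mathbb T}^2\le1-\cos2\pi a\le2\pi^2|a|_{\mathbb T}^2$,
$$\prod_i|\hat\mu_i(\theta)|\le e^{-4R\|\theta\|_*^2},\qquad\frac1R\sum_i|\hat\mu_i(\theta)|^2\ge1-2\pi^2\|\theta\|_*^2. \tag{2}$$

Let $B_H$ have independent fair bits on $H$ and zeros elsewhere. Writing $\mathsf H$ for entropy, put
$$\Psi(H)=\frac1R\sum_i\big(\mathsf H(X_i+B_H)-\mathsf H(X_i)\big).$$
The law $\mu_i$ depends only on the states before and after block $i$, and the former is independent of $X_i$. So the average of $\mathsf H(\mu_i)$ over the states is at least $N\log_2N-S$. Since $X_i+B_E$ takes at most $(N+1)^N$ values,
$$\mathbb E\,\Psi(E)\le S+2. \tag{3}$$

For $k\notin H$, define the *leverage*
$$\lambda(k,H)=\sup\{\theta_k^2:\ \|\theta\|_*\le\tfrac1{10},\ \|\theta_H\|\le\tfrac1{10}\}.$$
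It is nonincreasing in $H$.

**Lemma C.1.**

*(a) $\Psi(H\cup k)-\Psi(H)\ge\lambda(k,H)$.*

*(b) If $\lambda(k,H)\le\eta$ and $r=\max\{\|\theta\|_*,\|\theta_H\|\}\le1/10$, then $|\theta_k|\le20\sqrt\eta\,r$.*

*Proof.* (a) Let $\nu_i$ be the law of $X_i+B_H$. The $i$-th entropy increment is the Jensen–Shannon divergence between $\nu_i$ and its shift by $\mathbf 1_k$. By Pinsker's inequality, it is at least half their squared total variation distance. Testing against the character $\theta$ shows that this distance is at least $2|\hat\nu_i(\theta)||\theta_k|$. For $\theta$ in the supremum, (2) shows that the average of
$$|\hat\nu_i(\theta)|^2=|\hat\mu_i(\theta)|^2\prod_{j\in H}\cos^2\pi\theta_j$$
is at least $1-3\pi^2/100>1/2$.

(b) For each positive integer $j\le1/(10r)$, the multiple $j\theta$ is feasible in the supremum. So $|j\theta_k|_{\mathbb T}\le\sqrt\eta<1/4$. By induction on $j$, no wraparound occurs, and $j|\theta_k|\le\sqrt\eta$. Take the largest such $j$, or let $j\to\infty$ if $r=0$. ∎

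### C.2 Removing a Few Edges

Let $D\subseteq E$ be the set of pairs within a layer. For a pair $k$ and a layer $j$, let $N_j(k)\subseteq E$ be the set of pairs joining an endpoint of $k$ to a vertex of layer $j$.

**Lemma C.2.** *There is a set $E^*\subseteq E$, chosen independently of the layers, with $|E\setminus E^*|=O(\Psi(E)L\log^2n/\eta)$, such that with high probability*
$$\lambda\big(k,\ (E^*\cap(D\cup N_j(k)))\setminus k\big)\le\eta\qquad\text{for all }k\in E^*\text{ and all layers }j. \tag{4}$$

*Proof.* Give every vertex an independent uniform *pool* in $[T]$, where $T$ is a large multiple of $\log n$. Let $D^\circ$ consist of the pairs of $D$ with both endpoints in pool $1$. Start with $E^*=E$, and repeatedly delete any $k\in E^*$ such that
$$\Pr\big[\lambda(k,(D^\circ\cap E^*)\setminus k)>\eta\ \big|\ k\in D^\circ\big]>\tfrac12 .$$
By Lemma C.1(a), each deletion lowers $\mathbb E\,\Psi(D^\circ\cap E^*)$ by at least $\eta/(2LT^2)$. This expectation lies in $[0,\Psi(E)]$, which bounds the number of deletions.

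Fix a remaining $k$ and a layer $j$. For each pool $a$, imagine moving both endpoints of $k$ to layer $j$ and pool $a$. Let $H_a$ be the resulting set of pairs of $E^*\setminus k$ that lie within one layer and within pool $a$. Then $H_a\subseteq D\cup N_j(k)$. By symmetry, $\Pr[\lambda(k,H_a)>\eta]\le1/2$.

These $T$ events are decreasing functions of the occupancy indicators of different pools. By Fact A.4, all of them occur with probability at most $2^{-T}$. Take a union bound over $k$ and $j$. ∎

### C.3 Passing to a Real Subspace

Call $\Gamma\subseteq E$ *spread* if $\lambda(k,\Gamma\setminus k)\le\eta$ for every $k\in\Gamma$.

**Lemma C.3.** *For each spread $\Gamma$ there is a subspace $V_\Gamma\subseteq\mathbb R^\Gamma$ with two properties.*

1. *Every $\zeta\in V_\Gamma$ satisfies $|\zeta_k|\le41\sqrt\eta\,\|\zeta\|$ for all $k$.*
2. *If $\|\theta\|_*\le\tau$ and $\|\theta_\Gamma\|\le n^{-6}$, then $\theta_\Gamma$ is within distance $N\tau$ of $V_\Gamma$.*

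*Proof.* The vectors $\theta_\Gamma$ in property 2 form a compact set. Choose from it a basis $\theta^{(1)}_\Gamma,\theta^{(2)}_\Gamma,\dots$ of its span that has maximum volume, and let $M$ have these columns. By Cramer's rule, each vector of the set equals $Mc$ with $\|c\|_\infty\le1$. Let $V_\Gamma$ be spanned by the left singular vectors of $M$ with singular value at least $\tau\sqrt N$. Property 2 follows.

A unit vector $\zeta\in V_\Gamma$ equals $Mc$ with $\|c\|_1\le1/\tau$. Put $b=N^2n^{-6}$, round $bc$ to an integer vector $j$, and let $\theta=\sum_ij_i\theta^{(i)}$ modulo $1$. Then
$$\|Mj-b\zeta\|\le Nn^{-6}=b/N,\qquad\|\theta\|_*\le b+N\tau\le2b .$$
Since $\|Mj\|\le2b<1/10$, we have $\theta_\Gamma=Mj$ as real vectors. Lemma C.1(b) gives $|(Mj)_k|\le40\sqrt\eta\,b$. Hence $|\zeta_k|\le40\sqrt\eta+1/N\le41\sqrt\eta$. ∎

### C.4 A Triangle Inequality

Fix a spread $\Gamma$ and some disjoint groups of vertices. Give each grouped vertex an independent uniform colour in $\{1,2,3\}$. For a grouped $v\in P'$, let $\zeta_{i,v}$ be the restriction of $\zeta\in\mathbb R^\Gamma$ to the edges from $v$ to vertices of colour $i$ in its own group. Put
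$$\rho_{ij}(\zeta)^2=\sum_{v\in P'\text{ of colour }j}\|\zeta_{i,v}\|^2,\qquad\delta=1/\log n .$$

**Lemma C.4.** *With high probability, for all $\zeta\in V_\Gamma$, all grouped $v\in P'$ and all colours $i,j,k$,*
$$\|\zeta_{i,v}\|\le2\|\zeta_{j,v}\|+O(\sqrt\eta\log^{3/2}n)\|\zeta\|, \tag{5}$$
$$\rho_{ik}\le\rho_{ij}+(1+\delta)\rho_{jk}+2\rho_{jj}+\delta\|\zeta\|. \tag{6}$$

*Proof.* All operators act on $V_\Gamma$. Let $\Phi_{i,v}\zeta=\zeta_{i,v}$ and $Q_{i,v}=\Phi_{i,v}^*\Phi_{i,v}$, so that $\sum_{i,v}Q_{i,v}\preceq I$.

The operator $Q_{i,v}$ is a sum of rank-one terms of norm $O(\eta)$, each present independently with probability $1/3$. Its mean $\bar Q_v$ does not depend on $i$. Let $\xi=C\eta\log^3n$ for a large constant $C$. Apply Fact A.1 after conjugating by $(\bar Q_v+\xi I)^{-1/2}$. This shows that $Q_{i,v}+\xi I$ approximates $\bar Q_v+\xi I$ within $1\pm\delta/3$. Consequently
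$$Q_{i,v}\preceq(1+\delta)(Q_{j,v}+\xi I)\qquad\text{for all }i,j,v .$$
This event depends only on the colours in $P$. Fix those colours, and fix $i,j$. Define
$$T_v=(Q_{j,v}+\xi I)^{-1}Q_{j,v},\qquad W_v=\Phi_{i,v}(I-T_v).$$
Since $I-T_v=\xi(Q_{j,v}+\xi I)^{-1}$, the last inequality gives
$$\|\Phi_{i,v}T_v\zeta\|^2\le(1+\delta)\|\zeta_{j,v}\|^2,\qquad\|W_v\zeta\|^2\le2\xi\|\zeta\|^2. \tag{7}$$
As $\zeta_{i,v}=\Phi_{i,v}T_v\zeta+W_v\zeta$, this proves (5). It also gives $W_v^*W_v\preceq2\xi I$ and
$$\sum_vW_v^*W_v\preceq\sum_v\big(2Q_{i,v}+2(1+\delta)Q_{j,v}\big)\preceq5I .$$

Now reveal the colours in $P'$. By Fact A.1 and $\eta\le\log^{-9}n$,
$$\Big\|\sum_{v\text{ of colour }k}W_v^*W_v-\sum_{v\text{ of colour }j}W_v^*W_v\Big\|=O(\sqrt{\xi\log n})\le\delta^2 .$$
Let $\omega_j^2=\sum_{v\text{ of colour }j}\|W_v\zeta\|^2$, and define $\omega_k$ in the same way. Then $\omega_k\le\omega_j+\delta\|\zeta\|$. By (7) and Minkowski's inequality,
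$$\rho_{ik}\le(1+\delta)\rho_{jk}+\omega_k,\qquad\omega_j\le\rho_{ij}+(1+\delta)\rho_{jj}.$$
These three inequalities give (6). ∎

### C.5 Bounding the Hidden Coordinate

Let $\Theta=\{\theta:\|\theta\|_*\le\tau,\ \|\theta_G\|\le n^{-8}\}$, and let $\mathcal K$ be its convex hull in $\mathbb R^E$.

**Lemma C.5.** *With high probability over the layers, the following holds if $e\in E^*$. For all $\zeta\in\mathcal K$,*
$$|\zeta_e|\le O(\sqrt\eta)\|\zeta_{G_0}\|+O(\eta\sqrt\ell\log^{3/2}n)\|\zeta_G\|+n^3\tau. \tag{8}$$

*Proof.* We work on the event (4).

*The case $\ell=0$.* The set $\Gamma=D\cap E^*$ is spread. By Lemma C.1(b), each $\theta\in\Theta$ has $|\theta_e|\le n^{-8}$, so Lemma C.3 applies to it. The points within $N\tau$ of a subspace form a convex set. Hence every $\zeta\in\mathcal K$ satisfies
$$|\zeta_e|\le41\sqrt\eta\,(\|\zeta_{G_0}\|+|\zeta_e|+N\tau)+N\tau,$$
which gives (8).

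*Setup for $\ell\ge2$.* Now $G_0=D$. Let $F_r$ consist of the pairs of $E^*$ between layers that are consecutive multiples of $2^r$ in $[0,\ell]$. Thus $F_0\subseteq G$. For $2^r<\ell$, consider the triples of layers
$$\big(2a2^r,\ (2a+1)2^r,\ (2a+2)2^r\big)\quad\text{within }[0,\ell].$$
The triples with $a$ even are disjoint, and so are those with $a$ odd.

For either family, let $\Gamma$ consist of the pairs of $E^*$ that lie in $D$ or within one triple of the family. By (4), $\Gamma$ is spread. Condition on the triple containing each vertex, or on its layer if it lies in no triple. This determines $\Gamma$ and $V_\Gamma$, while the positions within triples remain independent uniform colours. Lemma C.4 therefore applies whenever $\Gamma$ is spread. We assume its conclusions for all $O(\log n)$ families.

Let $\zeta\in V_\Gamma$. Apply (6) with middle colour $j=2$ and with $(i,k)=(1,3)$ and $(3,1)$. The set $\Gamma$ is the disjoint union of its parts in $F_{r+1}$, $F_r$ and $D$, so the term $\delta\|\zeta\|$ can be absorbed. We obtain
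$$\|\zeta_{\Gamma\cap F_{r+1}}\|\le\sqrt2\,(1+O(\delta))\|\zeta_{\Gamma\cap F_r}\|+O(\|\zeta_{\Gamma\cap D}\|). \tag{9}$$

*Doubling.* We prove by induction on $r$ that all $\zeta\in\mathcal K$ satisfy
$$\|\zeta_{F_{r+1}}\|\le\sqrt2\,(1+O(\delta))\|\zeta_{F_r}\|+O(\|\zeta_G\|+N\tau). \tag{10}$$
Since $(1+O(\delta))^{\log_2n}=O(1)$, the earlier instances of (10) imply, with an absolute constant,
$$\|\zeta_{F_r}\|=O(2^{r/2})(\|\zeta_G\|+N\tau). \tag{11}$$
For $\theta\in\Theta$, this bound is $O(n^{-7.5})$. Take an edge of $F_{r+1}$ and use (4) with $j$ the middle layer of its triple. By Lemma C.1(b), the coordinate of $\theta$ at that edge is also $O(n^{-7.5})$. Thus $\|\theta_\Gamma\|\le n^{-6}$ for both families.

By Lemma C.3 and convexity, $\zeta_\Gamma$ is within $N\tau$ of $V_\Gamma$ for every $\zeta\in\mathcal K$. So (9) holds on $\mathcal K$ with additive error $O(N\tau)$. The two families partition $F_r$, and they partition $F_{r+1}$. Combining their inequalities by Minkowski's inequality proves (10).

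*The last step.* Let $J$ be the set of pairs of $E^*$ from $v$ to layer $0$, so $e\in J$. Let $\Gamma$ be the set belonging to the triple $(0,\ell/2,\ell)$. By (11), $\|\zeta_\Gamma\|=O(\sqrt\ell)(\|\zeta_G\|+N\tau)$. Use (5) to compare the edges from $v$ to layer $0$ with those from $v$ to its own layer:
$$\|\zeta_J\|\le2\|\zeta_D\|+O(\sqrt{\eta\ell}\log^{3/2}n)(\|\zeta_G\|+N\tau)+O(N\tau).$$
The subset $J\cup(D\cap E^*)$ of $\Gamma$ is also spread: use (4) with $j=0$ for the edges of $J$. Applying Lemma C.3 to this subset gives
$$|\zeta_e|\le41\sqrt\eta\,(\|\zeta_J\|+\|\zeta_D\|+N\tau)+N\tau .$$
The last two inequalities imply (8). ∎

### C.6 Proof of Proposition 5.1

**Lemma C.6.** *Let $\nu$ be a law on $\mathbb Z^E$ with support of size $e^{O(n^2\log n)}$. Let $\Delta\in\mathbb Z^E$ and $\beta=2n^{-7}$. Suppose every $\theta$ satisfies $|\hat\nu(\theta)|\le e^{-n^3}$ or $|\theta\cdot\Delta|_{\mathbb T}\le\beta$. Then shifting $\nu$ by $\Delta$ changes it by $o(1)$ in total variation.*

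*Proof.* On $\mathbb R/\mathbb Z$, let $\chi(a)$ be $e^{2\pi ia}-1$ times the trapezoid that equals $1$ on $[-\beta,\beta]$ and vanishes outside $[-2\beta,2\beta]$. Write $\chi(a)=\sum_jb_je^{2\pi ija}$. Parseval's identity and Cauchy–Schwarz give
$$\sum_j|b_j|=O(\|\chi\|_2+\|\chi'\|_2)=O(\sqrt\beta).$$
Let $\nu_j$ be $\nu$ shifted by $j\Delta$. The Fourier transform of $(\nu_1-\nu_0)-\sum_jb_j\nu_j$ is bounded by $2e^{-n^3}$, and hence so is each of its point masses. Summing over the support of $\nu_1-\nu_0$ gives
$$\|\nu_1-\nu_0\|_1\le O(\sqrt\beta)+e^{O(n^2\log n)-n^3}=o(1).\qquad∎$$

Since $d\ge\log^2n$, with high probability every layer meets both $P$ and $P'$. By symmetry, $e$ is then marginally uniform on $E$, and it is independent of the memory states. By (3) and Lemma C.2,
$$\Pr[e\notin E^*]=O\big(S\log^2n/(\eta nd)\big)=o(1).$$
So (8) holds with probability $1-o(1)$. Fix states, layers and $e$ for which it holds.

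Put $h=|x-x'|$. By (1), (8) and $y\le z$, there is $\kappa=O(\log^{-1/2}n)$ such that
$$h|\zeta_e|\le\kappa\Big(\sum_{k\in G}M_k\zeta_k^2\Big)^{1/2}+n^{-7}\qquad\text{for all }\zeta\in\mathcal K .$$
The projection of $\mathcal K$ to $G\cup e$ is compact, convex and symmetric. By the minimax theorem, there is $c\in\mathbb R^G$ with $\sum_kc_k^2/M_k\le\kappa^2$ and $|h\zeta_e-c\cdot\zeta|\le n^{-7}$ on $\mathcal K$.

Round $c$ toward zero to an integer vector $c'$, and let $\Delta=h\mathbf 1_e-c'$. For $\theta\in\Theta$,
$$|\theta\cdot\Delta|\le n^{-7}+\sqrt N\,n^{-8}\le2n^{-7}.$$
Let $\nu$ be the law of $Z-Y$. By (2) and $|\cos\pi\theta_k|\le e^{-\pi^2\theta_k^2/2}$,
$$|\hat\nu(\theta)|\le\exp\Big(-4R\|\theta\|_*^2-\pi^2\sum_{k\in G}M_k\theta_k^2\Big).$$
As $M_k\ge n^{20}$, this is at most $e^{-n^3}$ outside $\Theta$.

By Lemma C.6, shifting $Z-Y$ by $\Delta$ changes its law by $o(1)$. By Fact A.5, shifting the independent vector $Z'$ by $c'$ changes its law by at most $\kappa$. Since $\Delta+c'=h\mathbf 1_e$, the laws of $A(x)-Y$ and $A(x')-Y$ are $o(1)$ apart. The same is then true of the outputs. ∎

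### C.7 Proof of Theorem 5.2

First, $\Omega(n)$ bits are necessary. Take $n/2$ disjoint edges, each with entry $0$ or $x$, where $f(x)>0$. A sparsifier reveals which edges are present.

Now fix a separated pair $(x,x')$ and an admissible $y>0$. We prove a bound of $\tilde\Omega(ns_i)$ for each term. We may assume that the term is at least $\log^{20}n$. In each case we choose a target size $d_0$ and put $L=\lceil n/d_0\rceil$, so that $d_0/2\le d\le d_0$.

| term | $d_0\log n$ | $\ell$ | $z$ | $\eta\log^9n$ | test vector $\phi$ |
|---|---|---|---|---|---|
| $s_1$ | $\min\{n,1/g\}$ | $0$ | $y$ | $\min\{1,t^2\}$ | indicator of $u$ |
| $s_2$ | $\min\{n,1/\sqrt g\}$ | $2$ | $\max\{x,x',y\}$ | $\min\{1,t\}$ | indicator of layer $0$ |
| $s_3$ | $s_3$ | the power of two in $(gs_3^2/2,\ gs_3^2]$ | $y$ | $1$ | $\min\{\text{layer},\ell\}/\ell$ |

In the last row we may assume $gs_3^2\ge2$, since otherwise $s_3\le\sqrt2\,s_2$. Then $2\le\ell\le t^2$ and $\ell d_0\le gs_3^3/\log n<n$, so $\ell<L$. In the second row, $z\ge|x-x'|$. Substitution shows that (1) and the other hypotheses of Proposition 5.1 hold in every row, and that $\eta nd=\tilde\Omega(ns_i)$.

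By Chernoff bounds, with probability $1-o(1)$ every layer has at most $2d$ vertices and every $A_k$ with $k\in G$ lies in $[y_k/2,y_k]$. The input is then admissible for the range $(q/2,m)$.

In each row $|\phi(e)|=1$, and every edge $k\in G$ with $\phi(k)\ne0$ has scale $y$. By (D), such an edge has weight at most $Kgf(x)$. The contribution of $G$ to $\mathcal E_{f(A)}(\phi)$ in the three rows is therefore at most
$$2Kdg\,f(x),\qquad4Kd^2g\,f(x),\qquad4Kd^2g\,f(x)/\ell .$$
Each of these is $o(f(x))$.

An $\epsilon/4$-sparsifier thus gives $\phi$ energy at least $(1-\epsilon/4)f(x)$ on input $A(x)$. On input $A(x')$ it gives energy at most
$$(1+\epsilon/4)(1-\epsilon+o(1))f(x)<(1-\epsilon/2)f(x).$$
A correct algorithm therefore separates the two joint laws of Proposition 5.1 by $1/3-o(1)$. It follows that $S>\eta nd/\log^3n=\tilde\Omega(ns_i)$.

The first two test vectors lie in $\{0,1\}^n$, so those two bounds hold for cut sparsifiers as well. ∎
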